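\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\umax}{u_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bG}{\bar\Gamma}
\newcommand{\bL}{\bar\Lambda}
\newcommand{\bg}{\bar\gamma}
\newcommand{\bk}{\bar\kappa}
\newcommand{\bo}{\bar\omega}
\newcommand{\bs}{\bar\sigma}

\title{Order-optimal identification of an open qubit\\ at every pulse amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
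We consider the estimation of the frequency, control coupling, relaxation rate and dephasing rate of a qubit driven by one control bounded by $\umax$, with ideal preparation and readout in a fixed basis. For $n$ measurements, Aloui, Beschastnyi and Sacchelli obtained a confidence region of size $1/\sqrt n+1/\umax$ as $n$ and $\umax$ tend to infinity. We construct finite-sample confidence regions with no bias term for every $\umax>0$, and show that no adaptive protocol can shorten any of their four sides by more than a constant factor. The construction needs a minimal number of measurements, whose order we prove optimal at confidence $9/10$. We assume that each parameter is known within a fixed factor and that the linewidth is at most a fixed multiple of the frequency; the constants depend on these factors only. The cost is the number of measurements, whatever their duration. The optimal protocol is adaptive, but we also remove the bias, with non-optimal constants, using the four original experiments.
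\end{abstract}

\section{Introduction}

A qubit has to be calibrated with the same hardware that will later control it. The drive has limited strength, and neither its coupling to the qubit nor the resonance frequency is known beforehand. Accurate rotations are therefore not available during calibration. It is natural to ask how much precision this costs, and how strong the drive really needs to be.

Several lines of work bear on the question. Fourier and likelihood methods recover the parameters of a damped two-level system from measured traces \cite{Cole,SchirmerLangbein}. Given calibrated rotations, a frequency can be found by adaptive Ramsey experiments \cite{Sergeevich,Ferrie,Berritta}, and pulse trains amplify an unknown rotation angle \cite{Kimmel,Marciniak}. Recent bounds on the number of experiments needed to learn a Lindbladian \cite{Arad,ChenYu} are expressed through one overall strength of the generator and do not concern an amplitude constraint. For closed systems, Brahmachari, Zhu, Marvian and Tong \cite{Brahmachari} reach the Heisenberg limit with known static fields that are strong enough but independent of the target precision, and prove a lower bound involving the field strength. Under noise, Zhou \cite[Theorem 5]{Zhou} proved that the Fisher information of a strictly contractive qubit channel stays bounded under any ancilla-free sequence of controls. Sun, Wang and Chen \cite{Sun} optimize Fisher information under amplitude constraints by the maximum principle.

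The closest work is that of Aloui, Beschastnyi and Sacchelli \cite{ABS}, whose model we adopt. They design four experiments, invert them in the limit of instantaneous pulses, and bound the error due to the finite amplitude. Their main result \cite[Theorem 2.7]{ABS} is a confidence region
\begin{equation}\label{E:old}
\hat\theta+\frac1{\sqrt n}\hat{\mathcal E}_\alpha+\frac1{\umax}\Delta+o\Big(\frac1{\sqrt n}+\frac1{\umax}\Big),\qquad n,\umax\to\infty,
\end{equation}
where $\hat{\mathcal E}_\alpha$ is an ellipsoid and $\Delta$ a box. At fixed amplitude this region does not shrink to a point, and it has size $1/\sqrt n$ only if $\umax$ grows at least like $\sqrt n$.

This paper has two aims. The first is to replace \eqref{E:old} by a region that is valid at finite $n$ and at any amplitude, and has no bias term. We allow the ratios between frequency, drive strength and decay rates to be very large, and we track their effect. The only restrictions, stated in Assumption~\ref{A:box}, are that each parameter is known within a fixed factor and that the qubit is not heavily overdamped.

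The second aim is to prove that this region is the smallest possible, up to constants, among all adaptive protocols with the same number of measurements. In particular, the best precision on the frequency stops improving, in order of magnitude, once the drive can saturate the transition. For a strong drive, the best precision on the coupling is proportional to the product of $1/\sqrt n$ and $1/\umax$, whereas \eqref{E:old} gives their sum. To our knowledge, matching bounds of this kind were not previously available for this model.

Section~\ref{S:setting} describes the model and states the main theorem. Section~\ref{S:four} removes the bias using only the experiments of \cite{ABS}. The optimal protocol is built in Section~\ref{S:upper}, and the lower bounds are proved in Section~\ref{S:lower}.

\section{Setting}\label{S:setting}

\subsection{Open qubit dynamics}

The qubit has Hamiltonian $(\omega Z+\kappa uX)/2$, where $X,Y,Z$ are the Pauli matrices. It relaxes at rate $\gamma_1$ and dephases at rate $\gamma_2$. The unknown is $\theta=(\gamma_1,\kappa,\gamma_2,\omega)$. We write
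\[
\Gamma=\frac{\gamma_1}2+2\gamma_2,\qquad \Lambda=\kappa\umax
\]
for the linewidth and the largest Rabi frequency. The Bloch vector $v=(x,y,z)$ satisfies
\begin{equation}\label{E:dyn}
\dot v=A_uv+\gamma_1e_z,\qquad
A_u=\begin{pmatrix}-\Gamma&-\omega&0\\ \omega&-\Gamma&-\kappa u\\ 0&\kappa u&-\gamma_1\end{pmatrix},\qquad v(0)=-e_z,
\end{equation}
with $e_z=(0,0,1)$. The propagators of $A_u$ are Euclidean contractions. Without control, $z$ equals $z_0(t)=1-2e^{-\gamma_1t}$.

Two consequences of \eqref{E:dyn} will be used repeatedly. The coherence $w=x+iy$ is given by
\begin{equation}\label{E:w}
w(t)=-i\kappa\int_0^te^{(-\Gamma+i\omega)(t-s)}u(s)z(s)\diff s,
\end{equation}
and the impurity $S=1-|v|^2$ satisfies
\begin{equation}\label{E:S}
\dot S+\gamma_1S=J,\qquad J:=4\gamma_2|w|^2+\gamma_1(1-z)^2.
\end{equation}
In particular $|v(t)|<1$ for $t>0$.

\subsection{Estimation protocols}

An \emph{experiment} is a duration $T>0$ together with a measurable control $u:[0,T]\to[-\umax,\umax]$. One \emph{shot} of the experiment returns $1$ with probability $p=(1-z(T))/2$, and $0$ otherwise. A \emph{protocol} performs at most $n$ shots and returns an estimate $\hat\theta$. It may choose each experiment using the previous outcomes and a random seed.

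\begin{assumption}\label{A:box}
The parameter lies in a known box $\Theta=\prod_{i=1}^4[\underline\theta_i,\bar\theta_i]\subset(0,\infty)^4$. A bar denotes the value of a quantity at the upper corner $\bar\theta$. We fix $R\geq2$ such that
\[
1+\frac1R\leq\frac{\bar\theta_i}{\underline\theta_i}\leq R\quad(1\leq i\leq4),\qquad \bG\leq R\bo.
\]
\end{assumption}

The closure of every box allowed in \cite{ABS} satisfies this assumption for some $R$. For fixed $R$, the ratio $\omega/\Gamma$ can be arbitrarily large, and $\gamma_2/\gamma_1$ and $\Lambda/\Gamma$ are unrestricted.

\textbf{Notation.} Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $R$.

\subsection{Optimal uncertainty quantification}

The strength of the drive enters through the truncated saturation parameter
\[
\sigma=\min\Big(1,\frac{\Lambda^2}{\gamma_1\Gamma}\Big).
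\]
In the order $(\gamma_1,\kappa,\gamma_2,\omega)$, define the uncertainties per shot $r_i$ and the reference scales $\ell_i$ by
\[
r=\bigg(\gamma_1,\ \frac{\kappa}{(1+\Lambda/\Gamma)\sqrt\sigma},\ \sqrt{\Gamma^2+\frac{\Gamma\gamma_2}{\sigma}},\ \frac{\Gamma}{\sqrt\sigma}\bigg),
\qquad
\ell=\Big(\gamma_1,\ \frac{\kappa}{1+\Lambda/\Gamma},\ \Gamma,\ \Gamma\Big).
\]
On $\Theta$ we have $r_i\asymp\bar r_i$.

\begin{theorem}\label{T:main}
Under Assumption~\ref{A:box}, there are $c,C>0$ depending only on $R$ such that the following holds for every $\umax>0$. Let $0<\alpha\leq1/10$, and set
\[
L=\log\frac1\alpha,\qquad \delta_i=\min\Big(\bar\theta_i,\ \bar r_i\sqrt{L/n}\Big).
\]
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{E:n0}
n\geq C\bigg[L\Big(1+\frac{\bg_1\bo}{\bL^2}\Big)+\log\Big(2+\frac{\bo+\bL}{\bG}\Big)\bigg],
\end{equation}
there is a protocol with $n$ shots such that, for every $\theta\in\Theta$, the region
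\[
\mathrm{CR}_{1-\alpha}=\hat\theta+\prod_{i=1}^4[-C\delta_i,C\delta_i]
\]
contains $\theta$ with probability at least $1-\alpha$.
\item[(ii)] If $n\geq L$, every protocol with $n$ shots satisfies, for each $i$,
\[
\sup_{\theta\in\Theta}\Prob_\theta\big(|\hat\theta_i-\theta_i|>c\delta_i\big)>\alpha.
\]
\item[(iii)] For $0<\eps\leq c$, let $n(\eps)$ be the least number of shots with which a protocol achieves $\max_i|\hat\theta_i-\theta_i|/\bar\ell_i\leq\eps$ with probability at least $9/10$ for every $\theta\in\Theta$. Then
\[
n(\eps)\asymp\frac1{\bs\eps^2}+\frac{\bg_1\bo}{\bL^2}+\log\Big(2+\frac{\bo+\bL}{\bG}\Big).
\]
\end{enumerate}
\end{theorem}

Up to absolute constants, the uncertainties $r_i$ take the following values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcccc}
\hline
Drive&$\gamma_1$&$\kappa$&$\gamma_2$&$\omega$\\ \hline
$\Lambda\leq\sqrt{\gamma_1\Gamma}$&$\gamma_1$&$\sqrt{\gamma_1\Gamma}/\umax$&$\Gamma\,(1+\sqrt{\gamma_1\gamma_2}/\Lambda)$&$\Gamma\sqrt{\gamma_1\Gamma}/\Lambda$\\
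$\sqrt{\gamma_1\Gamma}\leq\Lambda\leq\Gamma$&$\gamma_1$&$\kappa$&$\Gamma$&$\Gamma$\\
$\Lambda\geq\Gamma$&$\gamma_1$&$\Gamma/\umax$&$\Gamma$&$\Gamma$\\ \hline
\end{tabular}
\end{center}

\begin{remark}
No entry involves $\omega$. The loss of precision on $\gamma_2$ when $\gamma_2\ll\omega$, pointed out in \cite[Section 3.2]{ABS}, can thus be avoided, and a large frequency only raises the threshold \eqref{E:n0}. For the parameters simulated in \cite{ABS}, $\sigma$ reaches $1$ at $\umax\approx0.25$, while the simulations use $\umax=10^5$ and $10^7$. This compares scales only, since we do not compute $c$ and $C$.
\end{remark}

\section{Estimation from four fixed experiments}\label{S:four}

We first show that the term $\Delta/\umax$ can be removed without adaptivity. The experiments of \cite{ABS} are a free decay of duration $t_1$, a single pulse $u=\umax$ of duration $h$, and two sequences made of this pulse, a pause of duration $t_3$ or $2t_3$, and the opposite pulse. Let $F(\theta)=(p_1,\dots,p_4)$ be their exact probabilities. Let $\hat p$ be the frequencies observed in $n$ shots of each, and let $\hat\theta$ minimize $|F(\cdot)-\hat p|$ on $\Theta$.

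\begin{proposition}\label{P:four}
Fix $t_1>0$ and $0<t_3<\pi/\bo$. There are $h_0,C'>0$, depending on $\Theta,t_1,t_3$, such that for every $\umax>0$ the choice $h=h_0\min(1,1/\umax)$ makes $F$ a diffeomorphism of $\Theta$ onto its image. For all $\theta\in\Theta$, $n\geq1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
|\hat\theta-\theta|\leq C'\max(1,\umax^{-2})\sqrt{\frac{\log(8/\alpha)}n}.
\]
\end{proposition}

\begin{proof}
Regard the duration $h$ and the area $\tau=\umax h$ as independent variables. The flow of a pulse is the exponential of an affine vector field that is linear in $(\tau,h)$, so each $p_j$ is entire in $(\theta,\tau,h)$. It is even in $\tau$, by the symmetry $(x,y,u)\mapsto(-x,-y,-u)$. At $\tau=0$ it equals $p_1^{T_j/t_1}$, where $T_j$ is the total duration. Hence the functions
\[
H_j=\tau^{-2}\big(p_j-p_1^{T_j/t_1}\big),\qquad j=2,3,4,
\]
are entire. At $h=0$ the pulses are rotations by $\pm\kappa\tau$. Expanding them gives, at $\tau=h=0$,
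\[
H_2=-\frac{\kappa^2}4,\qquad H_j=\frac{\kappa^2}4\big(1-3e^{-\gamma_1t_j}+2q_j\big),\quad q_j=e^{-\Gamma t_j}\cos\omega t_j\quad(j=3,4),
\]
with $t_4=2t_3$. As observed in \cite{ABS}, $e^{-2\Gamma t_3}=2q_3^2-q_4$ and $\cos\omega t_3=q_3e^{\Gamma t_3}$. Thus $(p_1,H_2,H_3,H_4)$ has a smooth inverse at $\tau=h=0$, and it is bi-Lipschitz on the compact box $\Theta$.

Since $\Theta$ is convex, this property persists under $C^1$-small perturbations, hence uniformly for $\tau,h\leq h_0$. It follows that $|\theta-\theta'|\leq C''\tau^{-2}|F(\theta)-F(\theta')|$, with $C''$ depending on $\Theta,t_1,t_3$. Our choice of $h$ gives $\tau=h_0\min(1,\umax)$. We conclude with $|F(\hat\theta)-F(\theta)|\leq2|\hat p-F(\theta)|$ and Hoeffding's inequality.
\end{proof}

For $\theta$ in the interior of $\Theta$, the delta method applied to $F^{-1}$ now gives an asymptotic confidence ellipsoid at fixed $\umax$, with no box added. However, $C'$ depends on all the scales in $\Theta$. Reaching the optimal size requires a different design.

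\section{Adaptive estimation at arbitrary amplitude}\label{S:upper}

We prove Theorem~\ref{T:main}(i). The protocol has five stages: a search for the resonance, a fit of the line shape, a search for the Rabi frequency, a final estimate of $\kappa$, and a final estimate of $\gamma_2$. Each stage is given at most $n/5$ shots and failure probability $\alpha/5$. It is analyzed conditionally on the past, assuming that the earlier stages succeeded. All estimates lie in the sides of $\Theta$, so the bound $|\hat\theta_i-\theta_i|\leq\bar\theta_i$ is automatic.

By Bernstein's inequality, the frequency observed in $\asymp n$ independent shots satisfies
\begin{equation}\label{E:bern}
|\hat p-p|\lesssim\sqrt{pL/n}+L/n
\end{equation}
with probability at least $1-\alpha/25$. We set
\[
\eta=\sqrt{\frac L{n\bs}}.
\]
Since $1/\bs\leq1+R\bg_1\bo/\bL^2$, the constant in \eqref{E:n0}, which is chosen last, makes $\eta$ as small as we need.

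We use the scaled derivatives $(D_1,\dots,D_4)=(\bg_1\partial_{\gamma_1},\bk\partial_\kappa,\bG\partial_{\gamma_2},\bG\partial_\omega)$ and the distance
\[
d(\theta,\theta')=\frac{|\gamma_1-\gamma_1'|}{\bg_1}+\frac{|\kappa-\kappa'|}{\bk}+\frac{|\gamma_2-\gamma_2'|+|\omega-\omega'|}{\bG}.
\]
We write $f=O_1(\beta)$ when $f$ and all $D_if$ are $O(\beta)$ on $\Theta$, uniformly in time. Such a function is $O(\beta)$-Lipschitz for $d$.

\subsection{Response to a weak drive}

Random reversals of the control broaden the resonance by a known amount. This is an instance of the classical averaging formula for telegraph noise \cite{ShapiroLoginov}.

\begin{lemma}\label{L:line}
Let $0<a\leq\umax$, $\nu>0$ and $B\geq0$. If
\[
\beta:=\frac{\bk^2a^2}{\bg_1(\bG+B)}
\]
is below a sufficiently small constant, there is a randomized experiment with outcome probability
\begin{equation}\label{E:line}
p=\frac{\kappa^2a^2}{8\gamma_1}\sum_\pm\frac{\Gamma+B}{(\Gamma+B)^2+(\omega\pm\nu)^2}+O_1(\beta^2).
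\end{equation}
\end{lemma}

\begin{proof}
Apply $s(t)u(t)$, where $u(t)=a\cos(\nu t+\phi)$ has a uniform random phase $\phi$, and $s(t)=\pm1$ changes sign at the times of an independent Poisson process of rate $B/2$. Between two such times, $(sx,sy,z)$ solves the equation in \eqref{E:dyn} with control $u$. At each of them, its first two components change sign. Its mean over $s$ therefore solves \eqref{E:dyn} with control $u$ and with $\Gamma$ replaced by $G=\Gamma+B$.

For this mean, substituting \eqref{E:w} in the equation for $z$ gives $z=z_0-Kz$, where
\begin{equation}\label{E:K}
(Kf)(t)=\kappa^2\int_0^te^{-\gamma_1(t-t')}u(t')\int_0^{t'}e^{-G\tau}\cos(\omega\tau)\,(uf)(t'-\tau)\diff\tau\diff t'.
\end{equation}
On $C([0,T])$ this operator has norm at most $\kappa^2a^2/(\gamma_1G)$. Applying $D_i$ inserts factors bounded by $C(1+\gamma_1(t-t')+G\tau)$, which the exponentials absorb. So $K=O_1(\beta)$, for any control bounded by $a$. Since $z_0=O_1(1)$, for small $\beta$ we get
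\[
z=z_0-Kz_0+K^2(\mathrm{id}+K)^{-1}z_0=z_0-Kz_0+O_1(\beta^2).
\]
The mean of $u(t')u(t'-\tau)$ over $\phi$ is $\frac{a^2}2\cos\nu\tau$. By dominated convergence, as $T\to\infty$, the mean of $\frac12(1-z_0+Kz_0)(T)$ converges in $C^1(\Theta)$ to
\[
\frac{\kappa^2a^2}{4\gamma_1}\int_0^\infty e^{-G\tau}\cos\omega\tau\cos\nu\tau\diff\tau,
\]
which is the main term of \eqref{E:line}. Take $T$ so large that the difference is $O_1(\beta^2)$.
\end{proof}

\subsection{Localization of the resonance}

Let $\zeta$ be an unknown point of a known interval $I$, and let $M\geq1$. A \emph{window test} with center $\nu\in I$ and radius $b$ accepts with probability at least $2/3$ if $|\zeta-\nu|\leq b$, and rejects with probability at least $2/3$ if $|\zeta-\nu|>Mb$. The next lemma adapts the backtracking search of Feige, Raghavan, Peleg and Upfal \cite{Feige} to such tests.

\begin{lemma}\label{L:search}
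Let $b_0>0$ and $b_*\in(0,\infty]$. Suppose that for all $\nu\in I$ and $b\geq b_0$ there is a window test using at most $M(1+b/b_*)$ shots. Then $\zeta$ can be located within $4Mb_0$, with probability at least $1-\alpha$, using at most
\[
C_M\big[L(1+|I|/b_*)+\log(2+|I|/b_0)\big]
\]
shots, where $C_M$ depends only on $M$.
\end{lemma}

\begin{proof}
We may assume $|I|\geq2Mb_0$. Put $\rho_j=2^{-j}|I|$, and let $j_1$ be the last index with $\rho_j\geq2Mb_0$. To \emph{refine} a point $\nu$ at level $j\leq j_1$, cover $I\cap[\nu-\rho_j,\nu+\rho_j]$ by at most $2M+1$ windows of radius $\rho_j/(2M)$ centered in $I$. Test each window by majority vote. Return an accepted center if there is one, and declare failure otherwise.

Call a refinement \emph{sound} if it returns a point within $\rho_j/2$ of $\zeta$, or if it fails and $|\zeta-\nu|>\rho_j$. It can be made sound with probability at least $1-\delta$, for $\delta\leq1/2$, using $C_M(1+\rho_j/b_*)\log(1/\delta)$ shots.

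Start from any point of $I$. As long as $j\leq j_1$ and $\rho_j\geq b_*$, refine the current point at level $j=0,1,\dots$ with $\delta=2^{-j-2}\alpha$. This costs at most $C_ML|I|/b_*$ shots, and all refinements are sound with probability at least $1-\alpha/2$. If level $j_1$ has been treated, we are done. Otherwise we hold a point within $\rho_{j_0}$ of $\zeta$, where $j_0\leq j_1$ and $\rho_{j_0}<b_*$.

Place this point at the bottom of a stack. An entry at height $k\geq0$ has level $j=\min(j_0+k,j_1)$, and is \emph{bad} if it is farther than $\rho_j$ from $\zeta$. Repeat the following step $N=2j_1+\lceil200\log(2/\alpha)\rceil$ times. Refine the top entry at its level with $\delta=1/20$. If a point is returned, push it; otherwise remove the top entry, unless it is the bottom one. Each step costs at most $C_M$ shots.

By Hoeffding's inequality, the number $e$ of unsound steps is at most $N/10$ with probability at least $1-\alpha/2$. Only an unsound step can push a bad entry, and every sound failure removes a bad entry. So there are at most $e$ failures, the final height is at least $N-2e$, and at most $e$ entries are bad. At least $3N/10$ entries then have level $j_1$, and most of them are not bad. Their median is within $\rho_{j_1}<4Mb_0$ of $\zeta$.
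\end{proof}

We apply this to $\zeta=\omega$ and $I=[\underline\omega,\bo]$. For $b\geq\bG$, use Lemma~\ref{L:line} with $B=b$ and with $a$ chosen so that
\[
\beta=\min\Big(c_0,\frac{\bL^2}{\bg_1(\bG+b)}\Big).
\]
Here $b\leq\Gamma+B\leq2b$ and $\kappa^2a^2/\gamma_1\asymp\beta b$, so $p\lesssim\beta$. Moreover,
\[
p\geq c\beta-C\beta^2\ \text{ if }|\omega-\nu|\leq b,\qquad
p\leq C\beta/M^2+C\beta^2\ \text{ if }|\omega-\nu|>Mb.
\]
For $c_0$ small and $M$ large, Chebyshev's inequality separates the two cases with $O(1/\beta)$ shots. After enlarging $M$, Lemma~\ref{L:search} applies with $b_0=\bG$ and $b_*=\bL^2/\bg_1$. Within the budget \eqref{E:n0}, we obtain $\nu\in[\underline\omega,\bo]$ such that $|\omega-\nu|\leq C_1\bG$.

\subsection[Estimation of the relaxation rate and frequency]{Estimation of $\gamma_1$ and $\omega$}

The second stage uses five experiments. The first is a free decay of duration $1/\bg_1$, with probability $p_0=e^{-\gamma_1/\bg_1}$. Matching it to its frequency gives
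\[
|\hat\gamma_1-\gamma_1|\lesssim\bg_1\sqrt{L/n}.
\]
The other four, with probabilities $p_1,\dots,p_4$, are those of Lemma~\ref{L:line} with $B=0$, frequencies $\nu+j\bG$ for $j=1,\dots,4$, and $\beta=\min(c_1,\bs)$. Let $\Theta_\nu=\{\theta\in\Theta:|\omega-\nu|\leq C_1\bG\}$.

\begin{lemma}\label{L:fit}
If $c_1$ is small enough, then for all $\theta,\theta'\in\Theta_\nu$,
\[
d(\theta,\theta')\lesssim|p_0(\theta)-p_0(\theta')|+\frac1\beta\sum_{j=1}^4|p_j(\theta)-p_j(\theta')|.
\]
\end{lemma}

\begin{proof}
Put $k=\kappa^2\bg_1/(\bk^2\gamma_1)$, $g=\Gamma/\bG$, $q=(\omega-\nu)/\bG$ and $\mu=\bG/\nu$. The distance $d$ is equivalent to the Euclidean distance in the coordinates $(p_0,k,g,q)$. By \eqref{E:line}, $8p_j/\beta=\Psi(j)+O_1(\beta)$, where
\[
\Psi(s)=kg\bigg[\frac1{g^2+(s-q)^2}+\frac{\mu^2}{\mu^2g^2+(2+\mu(s+q))^2}\bigg].
\]
The variables lie in the compact set
\[
0\leq\mu\leq R^2,\quad R^{-2}\leq k\leq R,\quad R^{-1}\leq g\leq1,\quad |q|\leq C_1,\quad 1+\mu q\geq R^{-1},
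\]
which depends only on $R$, and each $\Psi(j)$ is smooth near this set. We claim that, for each $\mu$, the map $(k,g,q)\mapsto(\Psi(j))_{1\leq j\leq4}$ is injective with injective differential.

For $\mu>0$, the function $\Psi$ is a ratio of polynomials of degrees $1$ and $2$ in $(s+1/\mu)^2$. A difference of two such functions, or a directional derivative in $(k,g,q)$, has a numerator of degree at most $3$ in this variable. For $\mu=0$, that numerator has degree at most $2$ in $s$. In both cases, vanishing at $s=1,2,3,4$ implies vanishing identically. Now the rightmost pole of $\Psi$ in the upper half-plane is $q+ig$. It is simple, with residue $k/(2i)$. So $\Psi$ determines $(k,g,q)$. If a directional derivative vanishes, the absence of a double pole there forces the variations of $q$ and $g$ to be zero, and the residue then does the same for $k$. This proves the claim.

These maps satisfy a lower Lipschitz bound that is uniform in $\mu$. Otherwise, compactness would produce, for some $\mu$, two distinct points with the same image or a unit vector in the kernel of the differential. We obtain the stated inequality with an additional term $O(\beta)\,d(\theta,\theta')$ on the right, which is absorbed when $c_1$ is small.
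\end{proof}

Let $\tilde\theta$ minimize $|p_0(\cdot)-\hat p_0|+\beta^{-1}\sum_j|p_j(\cdot)-\hat p_j|$ over $\Theta_\nu$. We have $p_j\lesssim\beta\asymp\bs$ for $j\geq1$. By \eqref{E:bern}, the minimized function is $O(\eta+\eta^2)$ at the true parameter. Lemma~\ref{L:fit} gives
\begin{equation}\label{E:pilot}
d(\tilde\theta,\theta)\leq C_2\eta.
\end{equation}
Since $\bG\eta=\bar r_4\sqrt{L/n}$, we can take $\hat\omega=\tilde\omega$.

\subsection[Estimation of the coupling]{Estimation of $\kappa$}

If $\bL\leq C_3\bG$, then $\hat\kappa=\tilde\kappa$ is accurate enough by \eqref{E:pilot}. Assume $\bL>C_3\bG$, where $C_3$ is a large constant fixed at the end of this subsection. We amplify $\kappa$ by a train of $m$ pulses of duration $h$, as in phase estimation \cite{Kimmel}. Let $p_m^0(\kappa)$ be its outcome probability for the closed system with $\gamma_1=\gamma_2=0$ and $\omega=\tilde\omega$.

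\begin{lemma}\label{L:train}
The pulses can be chosen so that, for all $m\geq1$ and $\kappa\in[\underline\kappa,\bk]$,
\[
p_m^0(\kappa)=1-V(\kappa)\sin^2\frac{m\varphi(\kappa)}2,
\]
where $V\asymp1$, $|\bk V'|\lesssim1$, $\varphi\leq1$ and $\varphi\asymp\bk\varphi'\asymp\bL h$.
\end{lemma}

\begin{proof}
If $\bL\geq\bo$, take $u=\umax$ and $h=1/(2\bL)$. Rabi's formula gives $\varphi=h(\Lambda^2+\tilde\omega^2)^{1/2}$ and $V=\Lambda^2/(\Lambda^2+\tilde\omega^2)$, which have the stated properties.

If $\bL<\bo$, take $h=\pi/\tilde\omega$ and alternate the values $\pm c\umax$, with $c$ small. Put $s=c\Lambda/\tilde\omega\asymp\bL h$ and $\chi=\frac\pi2\sqrt{1+s^2}$. The two pulses have propagators $U_+=e^{-i\pi(Z+sX)/2}$ and $ZU_+Z$. Up to a phase and a final factor $Z$, the train therefore has propagator $U^m$, where
\[
U=iZU_+=\frac{\sin\chi}{\sqrt{1+s^2}}+i\Big(\cos\chi\;Z+\frac{s\sin\chi}{\sqrt{1+s^2}}\;Y\Big).
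\]
This gives the formula for $p^0_m$, with
\[
\sin^2\frac\varphi2=\cos^2\chi+\frac{s^2\sin^2\chi}{1+s^2},\qquad V=1-\frac{\cos^2\chi}{\sin^2(\varphi/2)}.
\]
Since $\cos\chi=O(s^2)$, the functions $\varphi=2s+O(s^3)$ and $V=1+O(s^2)$ extend analytically to $s=0$. As $s\leq cR$, the bounds follow for small $c$.
\end{proof}

Let $p_m(\theta)$ be the true probability, and $T=mh$. The true and closed equations have the same control term. When $|\omega-\tilde\omega|\leq\bG$, their other coefficients differ by $O(\bG)$. The propagators are contractions and $|\partial_\kappa v(t)|\leq\umax t$. Duhamel's formula, applied to the difference of the solutions and then to its $\kappa$-derivative, gives
\begin{equation}\label{E:duhamel}
|p_m-p_m^0|\lesssim\bG T,\qquad |D_2(p_m-p_m^0)|\lesssim\bL\bG T^2.
\end{equation}
In the same way, $|D_ip_m|\lesssim\bG T$ on $\Theta$ for $i\neq2$.

\emph{Search.} We locate $\varphi=\varphi(\kappa)$ in $I=\varphi([\underline\kappa,\bk])$, which satisfies $\min I\asymp|I|\asymp\bL h$. The window is built from random durations, in the spirit of \cite{LinTong}. Given $\nu\in I$ and $b\leq1$, draw $m$ uniformly in $\{1,\dots,\lfloor1/b\rfloor\}$, observe the outcome $o\in\{0,1\}$, and form $\Upsilon=4(o-1)\cos m\nu$. For the closed system its mean is
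\[
V\,\E_m\big[\cos m(\varphi-\nu)+\cos m(\varphi+\nu)-2\cos m\nu\big].
\]
Summing a geometric series gives $|\E_m\cos mt|\leq2\pi b/|t|$ for $0<|t|\leq\pi$. Together with \eqref{E:duhamel}, this yields, for the true system,
\[
\E\Upsilon=V\,\E_m\cos m(\varphi-\nu)+O\big(b/|I|+\bG h/b\big).
\]
The first term is at least $V\cos1$ if $|\varphi-\nu|\leq b$, and at most $2\pi V/M$ if $|\varphi-\nu|>Mb$. For $M$ large and $C\bG h\leq b\leq c|I|$, a bounded number of samples of $\Upsilon$ thus gives a window test. For $b>c|I|$, always accepting is a window test once $M\geq1/c$. By Lemma~\ref{L:search} with $b_*=\infty$, we find $\varphi_0\in I$ with $|\varphi-\varphi_0|\leq C_4\bG h$ using $O(L+\log(2+\bL/\bG))$ shots. The constant $C_4$ does not depend on $C_3$.

\emph{Final estimate.} Let $c_2\leq1/(4C_4)$ be small. Choose $m$ such that
\[
c_2\leq\bG mh\leq2c_2,\qquad m\varphi_0\in\frac\pi2+\Big[-\frac12,\frac12\Big]+2\pi\mathbb Z.
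\]
This is possible for large $C_3$, because $m\varphi_0$ moves by steps of at most $1$ over a range of order $c_2\bL/\bG$. On the interval $I'$ of those $\kappa'\in[\underline\kappa,\bk]$ with $|\varphi(\kappa')-\varphi_0|\leq C_4\bG h$, we then have $\sin m\varphi(\kappa')\geq\cos1$. By Lemma~\ref{L:train} and \eqref{E:duhamel}, the known function $f(\kappa')=p_m(\tilde\gamma_1,\kappa',\tilde\gamma_2,\tilde\omega)$ satisfies on $I'$
\[
-\bk f'\geq c\bL T-C-C\bL\bG T^2\gtrsim\bL/\bG,
\]
if we first fix $c_2$ small and then $C_3$ large.

Let $\hat\kappa\in I'$ minimize $|f(\cdot)-\hat p_m|$. The true $\kappa$ lies in $I'$, and $|f(\kappa)-p_m(\theta)|\lesssim\eta$ by \eqref{E:pilot}. With \eqref{E:bern} we get $|f(\hat\kappa)-f(\kappa)|\lesssim\eta$, and hence
\[
|\hat\kappa-\kappa|\lesssim\frac{\bk\bG}{\bL}\,\eta\lesssim\bar r_2\sqrt{L/n}.
\]

\subsection[Estimation of the dephasing rate]{Estimation of $\gamma_2$}

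Put $\lambda=\bs+\bg_2/\bG$. The target accuracy is $\bar r_3\sqrt{L/n}=\bG\eta\sqrt\lambda$. If $\lambda\geq c_3$, then $\hat\gamma_2=\tilde\gamma_2$ achieves it. Assume $\lambda<c_3$, with $c_3$ small. Then $\bg_1\asymp\bG$ and $\bs\asymp\bL^2/\bG^2$. We will create a coherence and then cancel it, so that the remaining population comes from the impurity \eqref{E:S}.

Wait without control until $z_0=1+O_1(\bs^2)$, and reset the clock. Then apply, during $T=1/\bG$,
\[
u=\ddot g+2\tilde\Gamma\dot g+(\tilde\Gamma^2+\tilde\omega^2)g,\qquad
g(t)=\frac{c\,\umax}{\bG\bo}\sin^2(\pi\bG t)\cos\tilde\omega t,
\]
where $\tilde\Gamma$ is the linewidth at $\tilde\theta$. The terms in $\tilde\omega^2$ cancel and $\bG\leq R\bo$, so $|u|\leq\umax$ for small $c$.

Let $w_1=O_1(\sqrt{\bs})$ be the right-hand side of \eqref{E:w} with $z$ replaced by $1$. The operator \eqref{E:K}, with $G=\Gamma$, is $O_1(\bs)$. Hence $z=1+O_1(\bs)$ and $w=w_1+O_1(\bs^{3/2})$. Since $4p(1-p)=|w(T)|^2+S(T)$, identity \eqref{E:S} gives
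\begin{equation}\label{E:null}
p=\frac14|w_1(T)|^2+\frac{\gamma_2}{\bG}W+O_1(\bs^2),\qquad
W=\bG\int_0^Te^{-\gamma_1(T-t)}|w_1|^2\diff t=O_1(\bs).
\end{equation}
At the parameter $\tilde\theta$, differentiation shows that
\[
w_1=\tilde\kappa\big(\tilde\omega g-i(\dot g+\tilde\Gamma g)\big).
\]
At that parameter, $w_1(T)=0$. Also $W\gtrsim\bs$, because $|w_1|\geq\tilde\kappa\tilde\omega|g|$ and $\int_0^1\sin^4(\pi t)\cos^2(at)\diff t$ has a positive lower bound independent of $a\in\R$.

On the convex set $\mathcal B=\{\theta'\in\Theta:d(\theta',\tilde\theta)\leq C_2\eta\}$ we thus have $|w_1(T)|\lesssim\eta\sqrt{\bs}$ and $W\gtrsim\bs$. As $\lambda$ and $\eta$ are small, \eqref{E:null} yields on $\mathcal B$
\[
p\lesssim\bs(\lambda+\eta^2),\qquad D_3p\gtrsim\bs,\qquad |D_ip|\lesssim\bs(\lambda+\eta)\quad(i\neq3).
\]
Let $\hat\gamma_2$ minimize $|p(\tilde\gamma_1,\tilde\kappa,\cdot,\tilde\omega)-\hat p|$ over the corresponding segment of $\mathcal B$. This segment contains the true $\gamma_2$ by \eqref{E:pilot}. Using \eqref{E:bern} and $L/n=\bs\eta^2$, we obtain
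\[
\frac{|\hat\gamma_2-\gamma_2|}{\bG}\lesssim\eta\sqrt{\lambda+\eta^2}+\eta^2+\eta(\lambda+\eta)\lesssim\eta\sqrt\lambda+\eta^2.
\]
If $\eta^2\leq\lambda$, this is the target accuracy. Otherwise $|\hat\gamma_2-\gamma_2|\leq\bg_2\leq\bG\lambda\leq\bG\eta\sqrt\lambda$. This completes the proof of Theorem~\ref{T:main}(i).

\section{Finite-amplitude pulses: information bounds}\label{S:lower}

\subsection{Information contained in one shot}

The next bound is a continuous-time counterpart, for \eqref{E:dyn}, of Zhou's boundedness theorem \cite{Zhou}. What we need in addition is the dependence on the rates and on the amplitude. In the proposition and its proof, all constants are absolute.

\begin{proposition}\label{P:fisher}
For every $\theta\in(0,\infty)^4$, every experiment and every $i$,
\[
\frac{(\partial_{\theta_i}p)^2}{p(1-p)}\leq\frac C{r_i^2}.
\]
\end{proposition}

\begin{proof}
For $f\geq0$ on $[0,T]$, put $\langle f\rangle=\sup_{t\leq T}\int_0^te^{-\gamma_1(t-s)/2}f(s)\diff s$. For a path $\xi=(\xi_\perp,\xi_z)$ in $\R^2\times\R$, put
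\[
Q(\xi)=\Gamma|\xi_\perp|^2+\gamma_1\xi_z^2,\qquad
Q^*(\xi)=\frac{|\xi_\perp|^2}\Gamma+\frac{\xi_z^2}{\gamma_1},\qquad
\|\xi\|^2=\sup|\xi|^2+\langle Q(\xi)\rangle.
\]

\emph{Step 1: two energy estimates.} Suppose $\dot\xi=A_u\xi+f+g$ and $\xi(0)=0$. We have $\xi\cdot A_u\xi=-Q(\xi)\leq-\gamma_1|\xi|^2/2$ and $2\xi\cdot f\leq Q(\xi)/2+2Q^*(f)$. Therefore
\[
\frac{\mathrm d}{\mathrm dt}|\xi|^2+\frac{\gamma_1}2|\xi|^2+\frac12Q(\xi)\leq2Q^*(f)+2|\xi||g|.
\]
Integrating and absorbing $\sup|\xi|$ gives
\begin{equation}\label{E:energy}
\|\xi\|^2\lesssim\langle Q^*(f)\rangle+\langle|g|\rangle^2.
\end{equation}
The zeros of $v$ are isolated, since $\dot z\geq\gamma_1/2$ near $v=0$. Away from them, \eqref{E:dyn} gives $\Gamma|w|^2/|v|\leq\gamma_1-\frac{\mathrm d}{\mathrm dt}|v|$. An integration by parts, and the bound $|w|\leq\Lambda/\Gamma$ from \eqref{E:w}, show that
\begin{equation}\label{E:budget}
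\big\langle\Gamma|w|^2/|v|\big\rangle\leq3,\qquad \langle\Gamma|w|^2\rangle\leq3\sigma.
\end{equation}

\emph{Step 2: $\|\partial_{\theta_i}v\|\lesssim1/r_i$.} The paths $\partial_{\gamma_1}v$, $\kappa\partial_\kappa v$, $\partial_{\gamma_2}v$ and $\partial_\omega v$ solve the equation of Step 1 with $g=0$ and with $f$ equal, respectively, to
\[
(-x/2,-y/2,1-z),\qquad \kappa u\,(0,-z,y),\qquad -2(x,y,0),\qquad(-y,x,0).
\]
By \eqref{E:energy} and \eqref{E:budget}, their squared norms are at most a constant times $\gamma_1^{-2}$, $\Lambda^2/(\gamma_1\Gamma)$, $\sigma/\Gamma^2$ and $\sigma/\Gamma^2$. Since $r_3^2\leq2\Gamma^2/\sigma$, this proves the claim, except for $\kappa$ when $\sigma=1$.

In that case we subtract a correction that makes the control term of the forcing quadratic in $w$. Let $Pv=(x,y,0)$ and $\psi=|w|^2/|v|^2$, and set
\[
\zeta=\kappa\partial_\kappa v-(Pv-\psi v).
\]
The correction $Pv-\psi v$ is the projection of $Pv$ on the plane orthogonal to $v$. It is a Lipschitz function of $v$, has length at most $|w|$, and vanishes at $t=0$. By \eqref{E:budget}, $\|Pv-\psi v\|\lesssim1$. From \eqref{E:dyn} we compute
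\begin{gather*}
\Big(\frac{\mathrm d}{\mathrm dt}-A_u\Big)Pv=\kappa u\,(0,-z,-y),\qquad
\Big(\frac{\mathrm d}{\mathrm dt}-A_u\Big)(\psi v)=\dot\psi v+\gamma_1\psi e_z,\\
\dot\psi=-\frac{2\kappa uyz}{|v|^2}-\frac{2|w|^2}{|v|^4}\big(\Gamma z^2+\gamma_1z(1-z)\big).
\end{gather*}
Hence $\dot\zeta=A_u\zeta+g$, with
\[
g=2\kappa uy\Big(e_z-\frac{zv}{|v|^2}\Big)-\frac{2|w|^2}{|v|^4}\big(\Gamma z^2+\gamma_1z(1-z)\big)v+\gamma_1\psi e_z.
\]
The vector $e_z-zv/|v|^2$ has length $|w|/|v|$, so
\[
|g|\leq2(\Lambda+\Gamma)\frac{|w|^2}{|v|}+5\gamma_1.
\]
Now \eqref{E:energy} and \eqref{E:budget} give $\|\kappa\partial_\kappa v\|\lesssim1+\Lambda/\Gamma$, as claimed.

\emph{Step 3: passage to the Fisher information.} Write $\partial=\partial_{\theta_i}$ and $\xi=\partial v$. Differentiating $1-z^2=S+|w|^2$ gives $-z\xi_z=\frac12\partial S+v_\perp\cdot\xi_\perp$. By the Cauchy--Schwarz inequality, at time $T$,
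\[
\frac{(\partial p)^2}{p(1-p)}=\xi_z^2+\frac{z^2\xi_z^2}{1-z^2}\leq|\xi|^2+\frac{(\partial S)^2}{4S}.
\]
The right-hand side is the usual quantum Fisher information of a qubit \cite{Zhong}. It remains to show $|\partial S|\lesssim\sqrt S/r_i$.

Write $[f]=\int_0^Te^{-\gamma_1(T-t)}f(t)\diff t$, so that $S=S(T)=[J]$ by \eqref{E:S}. Then
\[
\partial S=2\big[4\gamma_2v_\perp\cdot\xi_\perp-\gamma_1(1-z)\xi_z\big]+N_i,
\]
where $N_2=N_4=0$, $N_1=[(1-z)^2]-[(T-t)J]$ and $N_3=4[|w|^2]$. By Cauchy--Schwarz, the first term is $O(\sqrt S\,\|\xi\|)$, and Step 2 applies.

For $N_1$, we have $[(1-z)^2]\leq S/\gamma_1\leq\sqrt S/\gamma_1$. Moreover $\langle J\rangle\lesssim1$ by \eqref{E:budget}, so
\[
[(T-t)J]^2\leq S\,[(T-t)^2J]\lesssim S\langle J\rangle/\gamma_1^2\lesssim S/\gamma_1^2.
\]
For $N_3$, we have three bounds:
\[
N_3\leq S/\gamma_2,\qquad N_3\leq12\sigma/\Gamma,\qquad N_3\leq8[1-z]\leq8\sqrt S/\gamma_1.
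\]
The last one uses $|w|^2\leq2(1-z)$ and Cauchy--Schwarz. The first and third give $N_3^2\lesssim S/\Gamma^2$. The first and second give $N_3^2\lesssim S\sigma/(\Gamma\gamma_2)$. Together they give $N_3^2\lesssim S/r_3^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(ii)]
We use Le Cam's two-point method \cite[Chapter 2]{Tsybakov}. For small $c$, there are $\theta,\theta'\in\Theta$ that differ by $3c\delta_i$ in coordinate $i$ and agree elsewhere. Integrating Proposition~\ref{P:fisher} between them gives, for every experiment and for small $c$,
\[
\vartheta:=\big|\arcsin\sqrt{p(\theta)}-\arcsin\sqrt{p(\theta')}\big|\leq\sqrt{L/(8n)}\leq1.
\]
The Hellinger affinity of the two outcome laws is $\cos\vartheta\geq e^{-\vartheta^2}\geq e^{-L/(8n)}$. Condition on the seed and sum over the outcomes from the last to the first. This shows that the laws of the complete record have affinity at least $e^{-L/8}$.

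The two error probabilities of any test add up to at least half the squared affinity, which is at least $\alpha^{1/4}/2>2\alpha$. An estimate within $c\delta_i$ of the true value determines which of $\theta,\theta'$ is true. So it fails with probability greater than $\alpha$ at one of them.
\end{proof}

\subsection{Cost of finding the resonance}

A bounded pulse cannot affect many frequencies at once. For the undamped Bloch equation, this is expressed by the energy formulas of inverse scattering \cite{Epstein,Magland}, and frequency-averaged bounds also appear in broadband sensing \cite{Polloreno}. We use the analyticity behind those energy formulas to obtain a damped version that is uniform in the duration.

\begin{lemma}\label{L:sum}
Fix $\gamma_1,\kappa,\gamma_2>0$ and an experiment of duration $T$. For every $B>0$,
\[
\int_\R\big|p-e^{-\gamma_1T}\big|\,\frac{B\diff\omega}{\pi(\omega^2+B^2)}\leq\frac{6\Lambda^2}{\gamma_1B}.
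\]
\end{lemma}

\begin{proof}
Let $\E$ denote this average over $\omega$. Let $\Phi(t,s)$ be the $zz$ entry of the propagator of the closed system from time $s$ to time $t$. Then $\Phi(t,s)=2|a_1(t)|^2-1$, where
\[
\dot a_1=-\tfrac i2\kappa u\,a_2,\qquad \dot a_2=i\omega a_2-\tfrac i2\kappa u\,a_1,\qquad (a_1,a_2)(s)=(1,0).
\]
The amplitude $a_1(t)$ is entire in $\omega$, and $|a_1|^2+|a_2|^2\leq1$ when $\operatorname{Im}\omega\geq0$. By Poisson's formula, $\E a_1(t)$ is its value at $\omega=iB$. At that point $|a_2|\leq\Lambda/(2B)$, so $|1-a_1(t)|\leq\Lambda^2(t-s)/(4B)$. For real $\omega$ we have $0\leq1-\Phi\leq4\operatorname{Re}(1-a_1)$, and therefore
\begin{equation}\label{E:closed}
\E\big(1-\Phi(t,s)\big)\leq\Lambda^2(t-s)/B.
\end{equation}

The dissipative part of \eqref{E:dyn} is $-\Gamma v+((\Gamma-\gamma_1)z+\gamma_1)e_z$. Duhamel's formula gives
\[
z(t)=-e^{-\Gamma t}\Phi(t,0)+\int_0^te^{-\Gamma(t-s)}\Phi(t,s)\big((\Gamma-\gamma_1)z(s)+\gamma_1\big)\diff s,
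\]
and $z_0$ satisfies the same equation with $\Phi=1$. Subtracting,
\[
(z-z_0)(t)=f(t)+(\Gamma-\gamma_1)\int_0^te^{-\Gamma(t-s)}(z-z_0)(s)\diff s,
\]
where, since $|\Gamma-\gamma_1|+\gamma_1\leq3\Gamma$,
\[
|f(t)|\leq e^{-\Gamma t}\big(1-\Phi(t,0)\big)+3\Gamma\int_0^te^{-\Gamma(t-s)}\big(1-\Phi(t,s)\big)\diff s.
\]
By \eqref{E:closed}, $\E|f(t)|\leq4\Lambda^2/(B\Gamma)$. The integral equation has the solution
\[
(z-z_0)(t)=f(t)+(\Gamma-\gamma_1)\int_0^te^{-\gamma_1(t-s)}f(s)\diff s.
\]
Hence $\E|z-z_0|\leq(3\Gamma/\gamma_1)\cdot4\Lambda^2/(B\Gamma)$. Dividing by $2$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(iii)]
The upper bound follows from (i), since $\bar r_i\lesssim\bar\ell_i/\sqrt{\bs}$. For the lower bound, consider a successful protocol with $n$ shots. We bound $n$ from below by each of the three terms.

For small $\eps$, varying $\kappa$ and $\omega$ gives at least $(2+\bL/\bG)(2+\bo/\bG)$ points of $\Theta$ such that no estimate is successful for two of them. Given the seed, the estimate takes at most $2^n$ values. So the success probabilities at these points add up to at most $2^n$, which gives $2^n\geq2+(\bo+\bL)/\bG$.

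Next apply (ii) with $i=4$ and $\alpha=1/10$, viewing the protocol as one with $3n\geq L$ shots. We get $\eps\bG\gtrsim\min(\bo,\bG/\sqrt{n\bs})$. As $\bo\geq\bG/R$ and $\eps$ is small, $n\gtrsim1/(\bs\eps^2)$.

Finally, fix the first three parameters at their upper values and draw $\omega$ uniformly in $[\underline\omega,\bo]$. Compare the true run with a fictitious one in which every experiment of duration $T$ returns $1$ with probability $e^{-\gamma_1T}$. Use the same seed, and couple the outcomes optimally until they first differ. For given $\omega$, the records differ with probability at most
\[
\E_0\sum_k\big|p_k(\omega)-e^{-\gamma_1T_k}\big|,
\]
where $\E_0$ refers to the fictitious run, and $p_k$ and $T_k$ belong to its $k$-th experiment. That run does not depend on $\omega$. The uniform density is at most a constant times the density in Lemma~\ref{L:sum} with $B=\bo$. So the average probability that the records differ is $O(n\bL^2/(\bg_1\bo))$.

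For small $\eps$ we have $\eps\bG\leq(\bo-\underline\omega)/4$, so the fictitious run succeeds with probability at most $1/2$. The true run succeeds with probability at least $9/10$. The records must then differ with probability at least $2/5$, which gives $n\gtrsim\bg_1\bo/\bL^2$.
\end{proof}

\section{Conclusion}

In the model of \cite{ABS}, a bound on the control need not produce a bias. Under Assumption~\ref{A:box}, its effect on the number of measurements is described up to constants by Theorem~\ref{T:main}. There is an initial cost for finding the resonance and the Rabi frequency, after which the four errors decrease as $\bar r_i/\sqrt n$.

The result has three limitations. The constants are not explicit, partly because Lemma~\ref{L:fit} uses compactness. The threshold \eqref{E:n0} is proved optimal at confidence $9/10$, and we have not shown that its term $\bg_1\bo/\bL^2$ must carry the factor $L$. Finally, we count ideal measurements and do not charge for their duration. The corresponding rates under a budget on total time, or with unknown readout errors, remain to be determined.

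\end{document}
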